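# Stable Coding of Sparse Patterns: A Short Proof of Grossberg's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse pattern theorem of Grossberg (1976) concerns a winner-take-all network that initially sorts finitely many patterns into well separated classes. It asserts that the code survives any practice schedule, and that each classifying vector moves monotonically towards the convex hull of its class, reaching it in the limit if the class is practiced for an infinite total time. We derive the theorem from two scalar differential inequalities, without solving the learning equation or arguing by induction over trials. To keep every pattern coded, our proof, like the original, assumes that inner products within a class exceed the quenching threshold. This condition is absent from the printed statement, and an example shows that it cannot be dropped. With weak inequalities in place of strict ones, the separation and threshold conditions are necessary and sufficient for the initial code to survive every schedule.

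## 1. Introduction

When cells compete for the right to learn, practicing one pattern can change the way in which another is classified. Building on the cortical model of von der Malsburg (1973), Grossberg (1976) exhibited this instability and found a condition that prevents it. His Theorem 2, on sparse patterns, has since been quoted as a basic stability result for competitive learning (e.g., Rumelhart and Zipser, 1985).

The only earlier proof known to us is Grossberg's own. It solves the learning equation on one trial after another, and so places each classifying vector in the convex hull of its initial value and its patterns. It then extends the sparseness inequality from finite sets to these hulls, and concludes that there can be no first reclassification. Monotonicity is obtained by a further iteration of the trial formula. For convergence, the reader is referred to the proof of a separate theorem on one pattern.

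The proof below keeps the idea of a first time of failure and removes the other steps. It differentiates the hypothesis itself. The difference $g$ between the two sides of any sparseness inequality obeys $\dot g\ge -g$, so the hypothesis never ceases to hold. The distance $D$ from an active classifying vector to the hull of its class obeys $\dot D\le -D$, which gives monotonicity, convergence and a rate at once. No convex hull enters the proof of stability, and the schedule need not be divided into trials.

Both tools are old. The first inequality is the usual positivity argument for cooperative differential equations (Smith, 1995). Distance to a convex set is the Liapunov function of approachability theory (Blackwell, 1956; Benaïm et al., 2005). The observation that shortens the proof is that the differences $g$ form a closed cooperative system, provided that those which compare only fixed patterns are included. Related separation conditions occur in the theory of clustering: see Balcan et al. (2008), and the use of convex hulls for sequential $k$-means in Ackerman and Dasgupta (2014). No result of these works is assumed below.

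Section 2 recalls the model, Section 3 states the theorem, and Section 4 settles the role of the threshold. Proofs are in the Appendix.

## 2. The Choice Model

Let $\mathcal P\subset\mathbb R^n$ be a finite set of spatial patterns, that is, of nonnegative vectors whose coordinates sum to 1. A *practice schedule* is a measurable function $\theta(t)$, $t\geq 0$, with values in $\mathcal P\cup\{0\}$. The value $0$ means that nothing is practiced. Any sequence of nonoverlapping trials defines such a schedule.

Population $j$, $1\le j\le N$, has a *classifying vector* $z_j(t)\in\mathbb R^n$ and an activity $x_j(t)\in[0,1]$. The learning law is

$$\dot z_j=x_j(\theta-z_j). \tag{1}$$

The activities obey the choice rule

$$x_j=\begin{cases}1&\text{if }\ \theta\cdot z_j>\max\{\varepsilon,\ \theta\cdot z_k:k\ne j\},\\[2pt] 0&\text{if }\ \theta\cdot z_j<\max\{\varepsilon,\ \theta\cdot z_k:k\ne j\},\end{cases} \tag{2}$$

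where $\varepsilon>0$ is the *quenching threshold*. Ties may be resolved in any way. These are Equations (6) and (7) of Grossberg (1976). In a solution, the $x_j$ are measurable, the $z_j$ are locally absolutely continuous, and (1) holds almost everywhere. All differential relations below are meant almost everywhere.

The set of patterns *coded* by population $j$ at time $t$ is

$$\mathcal P_j(t)=\bigl\{u\in\mathcal P:\ u\cdot z_j(t)>\max\{\varepsilon,\ u\cdot z_k(t):k\neq j\}\bigr\}. \tag{3}$$

Write $\mathcal P_j=\mathcal P_j(0)$. As in Grossberg's theorem, we assume throughout that every pattern is initially coded, so that $\mathcal P_1,\dots,\mathcal P_N$ partition $\mathcal P$. For each nonempty class, let $\mathcal H_j$ be the convex hull of $\mathcal P_j$, and put

$$D_j(t)=\min\{\|z_j(t)-p\|:p\in\mathcal H_j\}. \tag{4}$$

## 3. Development of a Stable Code

Let $\mathcal P_j^*(t)$ be the list that consists of the patterns in $\mathcal P_j$ and the vector $z_j(t)$. The *separation condition* is

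$$u\cdot v>u\cdot w\qquad\text{for all } u\in\mathcal P_j,\ v\in\mathcal P_j^*(0),\ w\in\mathcal P_k^*(0),\ k\ne j. \tag{5}$$

Grossberg's hypothesis (19) requires, for each $j$, that the least of the left sides exceed the greatest of the right sides. It therefore implies (5). The *threshold condition* is

$$u\cdot v>\varepsilon\qquad\text{for all } u\in\mathcal P_j,\ v\in\mathcal P_j^*(0). \tag{6}$$

Grossberg does not list (6) among his hypotheses, but his proof uses it in his inequality (A10).

Why should these conditions outlast learning? Practicing a pattern $\theta\in\mathcal P_j$ pulls $z_j$ towards $\theta$. Thus it pulls each inequality that mentions $z_j$ towards the inequality with $\theta$ written in place of $z_j$. But $\theta$ and $z_j$ belong to the same list, so the second inequality is also among the conditions. Learning only pulls true inequalities towards true inequalities. The Appendix turns this remark into a proof.

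**Theorem 1 (Sparse Patterns).** *Assume (5). For every schedule and every solution of (1) and (2),*

$$\mathcal P_j(t)\subseteq\mathcal P_j\qquad(t\ge0), \tag{7}$$

*and, for each nonempty class,*

$$D_j(t)\le D_j(s)\exp\Bigl(-\int_s^t x_j(r)\,dr\Bigr)\qquad(0\le s\le t). \tag{8}$$

*In particular, $D_j$ is nonincreasing.*

*If (6) also holds, then $\mathcal P_j(t)=\mathcal P_j$ for all $t\geq 0$, and the integral in (8) is the time spent during $[s,t]$ in practicing patterns of $\mathcal P_j$. Hence, if these patterns are practiced in nonoverlapping intervals $[U_{jm},V_{jm}]$ with $\sum_m(V_{jm}-U_{jm})=\infty$, then $D_j(t)\to0$ as $t\to\infty$.*

*Remarks.* Under (5) and (6), $D_j(t)$ is also the distance from $z_j(t)$ to the convex hull of $\mathcal P_j(t)$, which is Grossberg's definition. Theorem 1 thus contains all three of his conclusions, together with an exponential rate.

Under (5) alone, no pattern ever passes from one population to another. The code can change only if some pattern's signal falls to the threshold. On any run in which this does not happen, $x_j$ is the indicator of $\theta\in\mathcal P_j$, and (8) again yields the remaining conclusions.

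## 4. What Does the Quenching Threshold Do?

Without (6), a pattern can indeed be lost. Take $n=3$, $N=2$, $\varepsilon=2/5$, and

$$a=(\tfrac34,\tfrac14,0),\quad b=(\tfrac14,\tfrac34,0),\quad c=(0,0,1),\qquad z_1(0)=\tfrac12(a+b),\quad z_2(0)=c.$$

Then $\mathcal P_1=\{a,b\}$ and $\mathcal P_2=\{c\}$. Inner products within a list are at least $3/8$, and those between the two lists are $0$. Hence Grossberg's (19) holds.

Now practice $a$ alone. The solution is $z_1(t)=a+e^{-t}(z_1(0)-a)$, for which

$$a\cdot z_1(t)\ge\tfrac12,\qquad b\cdot z_1(t)=\tfrac38+\tfrac18e^{-t}.$$

Pattern $b$ is uncoded from time $\ln5$ onwards. At that instant the distance from $z_1(t)$ to the hull of $\mathcal P_1(t)$ jumps from zero to a positive value. So the printed theorem needs a threshold condition, both for the constancy of the code and for monotonicity.

The next result, which is not used in proving Theorem 1, shows that the only slack in (5) and (6) is the case of equality.

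**Theorem 2 (Exact Criterion).** *If (5) and (6) hold with $\ge$ in place of $>$, then all the conclusions of Theorem 1 hold. If any of these weak inequalities fails, then some schedule of at most two trials changes the code in finite time.*

## Appendix

**Proof of Theorem 1.** Call *gaps* the finitely many functions of time

$$u\cdot v-u\cdot w\qquad\bigl(u\in\mathcal P_j,\ v\in\mathcal P_j^*(t),\ w\in\mathcal P_k^*(t),\ k\ne j\bigr),$$

together with the functions $u\cdot v-\varepsilon$ if (6) is assumed. Each of $v,w$ is either a fixed pattern or a moving classifying vector. By hypothesis, all gaps are positive at $t=0$.

*The gaps stay positive.* As long as they are all positive, a practiced pattern $\theta\in\mathcal P_j$ satisfies $\theta\cdot z_j>\theta\cdot z_k$ for $k\ne j$, so only $z_j$ can move. A gap $g$ that does not contain $z_j$ then has $\dot g=0$, as do all gaps when nothing is practiced. A gap that contains $z_j$ is affine in $z_j$, so (1) gives

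$$\dot g=x_j(\tilde g-g), \tag{A1}$$

where $\tilde g$ is $g$ with $\theta$ in place of $z_j$. Since $\theta\in\mathcal P_j$, $\tilde g$ is itself a gap, and so is positive. In every case, therefore, $\dot g\ge-g$. Hence

$$g(t)\ge e^{-t}g(0)>0 \tag{A2}$$

up to and including the first time at which some gap vanishes. Consequently there is no such time.

Thus $u\cdot z_j(t)>u\cdot z_k(t)$ for all $u\in\mathcal P_j$, $k\ne j$ and $t\ge0$. This proves (7), and shows that $x_j=0$ unless $\theta\in\mathcal P_j$. Under (6) we also have $u\cdot z_j(t)>\varepsilon$, so that $\mathcal P_j(t)=\mathcal P_j$ and $x_j=1$ whenever $\theta\in\mathcal P_j$.

*The distances shrink.* Fix a time $t$ at which (1) holds, and let $p$ be the point of $\mathcal H_j$ nearest to $z_j(t)$. Since $x_j=0$ unless $\theta\in\mathcal P_j$, the point $q=p+hx_j(\theta-p)$ lies in $\mathcal H_j$ for $0<h\le1$. By (1),

$$D_j(t+h)\le\|z_j(t+h)-q\|=(1-hx_j)D_j(t)+o(h). \tag{A3}$$

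Now $D_j$ is locally absolutely continuous, being a Lipschitz function of $z_j$. So $\dot D_j\le-x_jD_j$, which integrates to (8). The remaining assertions follow at once from (8). ∎

**Proof of Theorem 2.** Use both kinds of gap, and suppose that all are nonnegative at $t=0$. The code at time $t$ equals the initial code exactly when the gaps

$$u\cdot z_j-u\cdot z_k,\qquad u\cdot z_j-\varepsilon\qquad(u\in\mathcal P_j,\ k\ne j) \tag{A4}$$

are positive. By (3), they are positive at $t=0$. Suppose that one of them first vanishes at time $T$.

Before $T$ the code is unchanged, so at almost every instant each gap obeys (A1) or $\dot g=0$. These equations are unaffected if the same $\delta>0$ is added to every gap. The argument for (A2) therefore gives $g(T)+\delta\ge e^{-T}(g(0)+\delta)$. Letting $\delta\to0$ shows that the gaps (A4) are positive at $T$, a contradiction. The code is thus constant, $x_j$ is the indicator of $\theta\in\mathcal P_j$, and (A3) gives (8) as before.

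Conversely, suppose that $u\cdot v<u\cdot w$ for some $u,v,w$ as in (5). Practice $v$ for a time $L$, and then $w$ for a time $L$, omitting either trial if its vector is the classifying vector of its list. If the code does not change, then (1) leaves $z_j=v+O(e^{-L})$ and $z_k=w+O(e^{-L})$. For large $L$ this gives $u\cdot z_j<u\cdot z_k$, so the code has changed after all. If instead $u\cdot v<\varepsilon$ for some $u,v$ as in (6), the first trial alone gives $u\cdot z_j<\varepsilon$ in the same way. ∎
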